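\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spr}{sp}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{What a Secure Auxiliary Layer Is Worth: Exact Frequency Thresholds for Attack Detection and Resilient Control of Islanded AC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many attack-resilient controllers for islanded AC microgrids rely on an auxiliary communication layer that the attacker cannot reach. This paper determines exactly how much frequency accuracy such a layer provides. We use the constant-voltage phase model on an arbitrary connected network with monotone, possibly lossy, line flows. The attacker can replace every message outside the auxiliary layer and can add an unobserved, time-varying error of size at most $D$ to the frequency of each generator. We ask for the narrowest frequency band in which power sharing can be made arbitrarily accurate, given sufficiently slow loads and sufficiently small power measurement errors. Over all deterministic controllers with positive latency, the infimal half-width is $2D$ if the auxiliary layer is strongly connected and $3D$ in every other case. The value $3D$ is approached by a simple controller that uses no communication link and no common clock. If the controller may raise an alarm instead of withstanding the attack, the threshold is $2D$ even without an auxiliary layer. For linear flows, no auxiliary layer, and unequal attack bounds whose maximum occurs at least twice, the resilience threshold is given by an explicit max--min formula over the cuts of the grid.
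\end{abstract}

\begin{IEEEkeywords}
AC microgrids, attack detection, auxiliary layer, fundamental limits, resilient control.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Secondary control of an islanded microgrid must keep the frequency near its nominal value while the distributed generators (DGs) share the load proportionally. It normally depends on messages, which are exposed to false data injection (FDI). An established defense couples the exposed control layer to a hidden or virtual network \cite{gusrialdi,chen,zuo}. Vaishnav, Jain and Sharma \cite{vaishnav} use one such auxiliary layer for two purposes, namely to attenuate simultaneous frequency and power attacks and to detect corrupted links. Their layer is a secure copy of the whole communication graph. This raises three questions. How much of that layer is needed? What is the best performance it permits? Do detection and resilience need the same resources?

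The existing results known to us give sufficient conditions for particular designs. Adaptive controllers reject even exponentially growing injections into the control input, using uncorrupted neighborhood errors \cite{rajabinezhad}. In DC microgrids, attacks on all links can be compensated using trusted local sensors and additional line current sensors \cite{liu}. Leaky integrators need no messages, but they trade frequency accuracy against sensitivity to measurement bias \cite{weitenberg}. Distributed controllers can accommodate clock drifts if their messages are reliable \cite{krishna}. None of these results says what the best possible controller achieves with a given set of secure links.

An answer has to account for the grid itself, because DGs can signal to each other through the power lines. Signaling through a plant is a classical idea \cite{kobayashi}. In microgrids it appears as small-AC-signal injection \cite{sacs} and as power talk, which has been proposed as a secure side channel \cite{danzi}. Deliberate perturbations have also been used for attack detection \cite{huang}. These works are the closest to our constructions. In our problem the attacker corrupts the physical channel as well, and the issue is the exact frequency margin at which that channel becomes usable.

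We work with the constant-voltage phase model, monotone line flows, slow loads and small power measurement errors. With $D$ denoting the bound on the unobserved frequency error of each DG, the contributions are as follows.
\begin{enumerate}
\item[i)] The infimal frequency tolerance that permits arbitrarily accurate power sharing is $2D$ if the auxiliary layer is strongly connected and $3D$ otherwise. The lower bounds cover all deterministic controllers with positive latency, including nonlinear, adaptive and time-varying ones. By this measure a strongly connected secure layer is worth exactly a factor $3/2$, and any other secure layer is worth nothing.
\item[ii)] Every tolerance above $3D$ is attained by a communication-free controller with two auxiliary states per DG and one oscillator at the leader. It overcomes a trade-off that binds globally convergent, equilibrium-based controllers without secure links (Remark~\ref{rem:static}).
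\item[iii)] Every harmful attack can be detected, without false alarms and without secure links, at every tolerance above $2D$. Between $2D$ and $3D$, detection is therefore possible in networks where resilience is impossible.
\item[iv)] For linear flows and no secure links, we obtain the exact resilience threshold under unequal attack bounds, provided that the largest bound is shared by at least two DGs.
\end{enumerate}

Section~\ref{sec:system} formulates the problem and states the main theorem. Sections~\ref{sec:resilient} and~\ref{sec:detection} construct the resilient and the detecting controllers, and Section~\ref{sec:limits} proves the matching lower bounds. Section~\ref{sec:unequal} treats unequal attack bounds, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation and Mathematical Preliminaries}
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\one$ for the vector of ones, and $\mathbf e_k$ for the $k$th unit vector. Further, $\spr(x)=\max_i x_i-\min_i x_i$ and $[x]^+=\max\{x,0\}$. The function $\sat$ clips to $[-1,1]$, and $\sgn(0)=1$. For Lipschitz $x(t)$, the derivative of $\max_i x_i$ equals $\dot x_k$ at almost every time, where $k$ is any maximizer. Inequalities for derivatives and frequencies are understood almost everywhere.

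The electrical network is a connected undirected graph $\mathcal G$ on $\cV=\{1,\dots,n\}$, $n\ge2$, with neighbor sets $\mathcal N_i$. Fix $0<a\le b$. Let $\cW$ be the compact convex set of Laplacians
\[
(Wx)_i=\sum_{j\in\mathcal N_i}w_{ij}(x_i-x_j),\qquad w_{ij}\in[a,b],
\]
where $w_{ij}\ne w_{ji}$ is allowed. We use two standard facts about such matrices, made uniform by compactness. First, $\ker W=\mathbb R\one$, and $W$ has a left null probability vector whose entries are at least a constant $\pi_0>0$. Second, for a partition $\cV=\cS\cup\cT$ into nonempty sets, $W_{\cT\cT}$ has a uniformly bounded inverse and $-W_{\cT\cT}^{-1}W_{\cT\cS}$ is row stochastic.

\begin{lem}\label{lem:barrier}
There is $\kappa>0$ such that, for each nonempty $\cS\subseteq\cV$, some $\psi^{\cS}\in[0,\kappa]^n$ vanishes on $\cS$ and satisfies $(W\psi^{\cS})_i\ge1$ for all $i\notin\cS$ and $W\in\cW$.
\end{lem}
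\begin{proof}
Set $\kappa_n=0$ and $a\kappa_k=1+nb\kappa_{k+1}$. For a node $i$ at distance $k$ from $\cS$, let $\psi^{\cS}_i=\kappa_1+\dots+\kappa_k$. If $k\ge1$, the node has a neighbor at distance $k-1$ and fewer than $n$ neighbors at distance $k+1$. Hence $(W\psi^{\cS})_i\ge a\kappa_k-nb\kappa_{k+1}=1$.
\end{proof}

\subsection{Power Flow and Proportional Sharing}
Let $P_i$, $m_{P_i}$ and $\theta_i$ be the active power, droop coefficient and phase of DG $i$. Phases are taken relative to a frame rotating at the nominal frequency $\omega^*$. Proportional sharing means that the quantities $y_i=m_{P_i}P_i$ agree. At constant voltage magnitudes,
\begin{equation}\label{eq:flow}
y=\ell+F(\theta),\qquad F_i(\theta)=\sum_{j\in\mathcal N_i}f_{ij}(\theta_i-\theta_j),
\end{equation}
where $\ell_i$ is the scaled load at node $i$.

\begin{assumption}\label{as:flow}
Each $f_{ij}:\mathbb R\to\mathbb R$ satisfies $f_{ij}(0)=0$ and has a Lipschitz derivative with values in $[a,b]$.
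\end{assumption}

No relation between $f_{ij}$ and $f_{ji}$ is imposed, so lines may be lossy. Remark~\ref{rem:ac} explains how the trigonometric AC flows are covered.

\begin{lem}\label{lem:flow}
Under Assumption~\ref{as:flow}, for each $q\in\mathbb R^n$ the equations
\[
F(\vartheta)+\chi\one=q,\qquad \vartheta_1=0,
\]
have a unique solution $(\vartheta(q),\chi(q))$. Both maps are $C^1$, the map $\vartheta$ has a Lipschitz constant $\Lambda$, and $\nabla\chi$ is a probability vector with entries at least $\pi_0$.
\end{lem}
\begin{proof}
The Jacobian $J$ of $F$ lies in $\cW$. Let $\pi$ be its left null probability vector. On $\{\xi_1=0\}\times\mathbb R$, the derivative of the left side is $(\xi,s)\mapsto J\xi+s\one$. Multiplication by $\pi^T$ shows that it is injective, and its inverse is uniformly bounded by compactness. By Hadamard's theorem \cite{ortega}, a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. The same multiplication gives $\nabla\chi=\pi$.
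\end{proof}

In particular, $\chi$ is $1$-Lipschitz, $\chi(F(\theta))=0$, and $\chi(q+s\one)=\chi(q)+s$. For a vector $r$ of power references, $\chi(r-\ell)$ measures the surplus of requested generation. The only level at which all $y_i$ can agree is
\[
\Delta_P=-\chi(-\ell).
\]

\section{System Description and Problem Statement}\label{sec:system}
\subsection{System Description}
As in the usual phase model of inverter networks \cite{simpson}, DG $i$ commands a frequency offset $u_i$ and measures its own power. Under attack,
\begin{equation}\label{eq:plant}
\dot\theta_i=\omega_i-\omega^*=u_i+d_{\omega_i},\qquad \check y_i=y_i+d_{P_i}.
\end{equation}
The signal $d_{\omega_i}$ is the part of the frequency error that the DG cannot observe. It arises, for example, when an inner loop regulates a falsified local frequency reading to $\omega^*+u_i$.

There are two communication networks on $\cV$. The \emph{control layer} $\Sigma$ is undirected and connected. The \emph{auxiliary layer} $\Pi$ is an arbitrary directed graph, possibly without links. Neither has a capacity limit.

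\begin{assumption}\label{as:attack}
Messages on $\Pi$ arrive intact, whereas messages on $\Sigma$ may be deleted or replaced arbitrarily. The attacks are measurable, with $\|d_\omega\|\le D$ and $\|d_P\|\le\nu$. The unknown load takes values in $[0,R]^n$ and is $\rho$-Lipschitz in time. The constants $D,\nu,R,\rho$ are positive, and initially $y=\Delta_P\one$.
\end{assumption}

Both assumptions are in force from now on. They imply $\Delta_P\in[0,R]$ and $|\dot\Delta_P|\le\rho$.

A \emph{controller} is any family of deterministic rules with some latency $\tau_0>0$, however small. At time $t$, the command, outgoing messages and alarm flag of DG $i$ are functions of $t$, of $\check y_i(0)$, and of the measurements and messages it received up to time $t-\tau_0$. Commands must be measurable and locally bounded. The rules may depend on all model parameters. An \emph{execution} is the closed-loop trajectory generated by an admissible load and attack. It is uniquely defined by steps of length $\tau_0$.

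We describe our designs without latency. They use bounded commands, so $y$ is Lipschitz, and a delayed measurement is simply a measurement with error $\nu+O(\tau_0)$. The design for $2\nu$, run with a sufficiently small latency, is thus a controller in the above sense. Constants denoted by $c$, $C$ or $O(\cdot)$ depend only on the network, $R$, $D$ and the command limit $U$ introduced below.

\subsection{Problem Statement}
Given tolerances $\epsilon_\omega$ and $\epsilon_P$, consider the following requirements.
\begin{itemize}
\item[{\bf (P1)}] $\|\omega(t)-\omega^*\one\|\le\epsilon_\omega$ for all sufficiently large $t$.
\item[{\bf (P2)}] $\|y(t)-\Delta_P(t)\one\|\le\epsilon_P$ for all sufficiently large $t$.
\item[{\bf (P3)}] No alarm is raised in any execution in which $\Sigma$ delivers all messages intact, and every execution without an alarm satisfies (P1) and (P2).
\end{itemize}
A controller is \emph{resilient} if all its executions satisfy (P1) and (P2). It is \emph{detecting} if it satisfies (P3). The first two requirements follow \cite{vaishnav}, and the alternative ``succeed or raise an alarm'' is in the spirit of \cite{kar}.

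Let $\epsilon_{\rm res}(\Pi)$ be the infimum of those $\epsilon_\omega$ for which, given any $\epsilon_P>0$, a resilient controller exists for some $\nu,\rho>0$. Define $\epsilon_{\rm det}(\Pi)$ in the same way for detecting controllers.

\begin{thm}[Value of the auxiliary layer]\label{thm:main}
For every network satisfying Assumptions~\ref{as:flow} and~\ref{as:attack} and every $\Pi$, we have $\epsilon_{\rm det}(\Pi)=2D$ and
\[
\epsilon_{\rm res}(\Pi)=\begin{cases}2D,&\text{if $\Pi$ is strongly connected},\\3D,&\text{otherwise}.\end{cases}
\]
\end{thm}

The proof is completed in Section~\ref{sec:limits}.

\begin{remark}[AC line flows]\label{rem:ac}
A line with conductance $G\ge0$ and inductive susceptance $B>0$ gives
\[
f_{ij}(x)=m_{P_i}V_iV_j\big(B\sin x+G(1-\cos x)\big),
\]
up to a constant absorbed in $\ell_i$. Its derivative is positive for $|x|<\arctan(B/G)$. Suppose that, for all admissible loads, the angle of each line at proportional sharing lies in the interior of a fixed compact subinterval of this range. Extending $f_{ij}$ affinely outside that subinterval gives Assumption~\ref{as:flow}. Our controllers meet the bound in (P2) from $t=0$, up to the first alarm if there is one. For small $\epsilon_P$, Lemma~\ref{lem:flow} then keeps the angles inside the subintervals. Hence Theorem~\ref{thm:main} also holds for the trigonometric model, among controllers that respect these angle limits.
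\end{remark}

\begin{remark}[Relation to \cite{vaishnav}]
In \cite{vaishnav}, frequency and power are separately controlled states, and the auxiliary layer reads them without error. The error bounds of order $1/\beta$ stated there, with $\beta$ the interlayer gain, are obtained by replacing the attack with a constant. They do not extend to all bounded attacks. On a Laplacian mode $\lambda>0$ of that power loop, the transfer function from attack to error is $\lambda(s+\lambda)/((s+\lambda)^2+\beta^2\lambda^2)$. Its modulus at frequency $\beta\lambda$ exceeds $1/2$ for every $\beta$. We do not use those bounds.
\end{remark}

\section{Attack Resilient Control Without an Auxiliary Network}\label{sec:resilient}
Droop control encodes the load level in the size of the frequency deviation, which the attacker can shift differently at each DG. We encode it in the fraction of time for which the deviation is negative. Each DG follows a reference $r_i$ through the local loop
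\begin{equation}\label{eq:loop}
u_i=U\sat\big((r_i-\check y_i)/\nu\big).
\end{equation}
This alone ensures $\|\omega-\omega^*\one\|\le U+D$.

Suppose $\sigma=U-2D>0$, and let $h>0$ be small. Each DG has two auxiliary states, governed by
\begin{subequations}\label{eq:pwm}
\begin{align}
\mu\dot p_i&=-p_i+u_i,\label{eq:filter}\\
\tau\dot z_i&=-z_i-2R\sat(4p_i/\sigma),\label{eq:z}\\
r&=z+v(t)\mathbf e_1,
\end{align}
\end{subequations}
where $\tau=16R/(\pi_0h^2)$. DG~1 is the leader. It alone generates $v$, a triangular wave between $-h$ and $h$ with slopes $\pm h^2$. The wave plays the role of a dither \cite{zames}, moving the network quickly through the region where the DGs might disagree on a sign. The initial values are $z=\check y$, $p=0$ and $v=0$.

\begin{thm}[Communication-free resilience]\label{thm:pwm}
Let $U>2D$. There are $\mu,h_0,C>0$ such that, for $h\le h_0$, $\nu=h^2$ and $\rho\le\pi_0h^2/32$, the controller \eqref{eq:loop}--\eqref{eq:pwm} ensures
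\[
\|\omega-\omega^*\one\|\le U+D,\qquad \|y-\Delta_P\one\|\le Ch
\]
for all $t\ge0$. If instead $\theta(0)$ is arbitrary, $\|z(0)\|\le2R$ and $\|p(0)\|\le U$, the same bounds hold after a finite time.
\end{thm}

We first establish two properties of the local loop. For $U>D$ it tracks any nearly feasible reference. For $U>2D$ it also reveals the sign of the surplus to every DG.

\begin{lem}\label{lem:loop}
Let $U>D$. There are $c_0,c>0$ and $K\ge1$ with the following properties. Suppose \eqref{eq:loop} is used on an interval $I$ starting at $t_0$, on which $q=r-\ell$ is $c_0$-Lipschitz. Write $e=\|y-r\|$ and $\chi(t)=\chi(q(t))$.

(i) For $t\in I$,
\[
|\chi(t)|\le e(t)\le K\Big([e(t_0)-c(t-t_0)]^++\sup_I|\chi|+\nu\Big).
\]

(ii) Suppose $\sigma=U-2D>0$ and $s\chi\ge2\nu$ on $I$, where $s\in\{-1,1\}$. Then for every $j$ there is a Lipschitz function $\zeta_j$ such that
\[
su_j\ge\sigma/2+\dot\zeta_j,\qquad 0\le\zeta_j\le Ke.
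\]
\end{lem}
\begin{proof}
Put $x=\theta-\vartheta(q)$. By the mean value theorem,
\begin{equation}\label{eq:Wx}
y-r=Wx-\chi\one
\end{equation}
for some $W=W(t)\in\cW$. Since $\theta-\theta_1\one=\vartheta(y-\ell)$ and $\chi(y-\ell)=0$, Lemma~\ref{lem:flow} and \eqref{eq:Wx} give
\begin{equation}\label{eq:equiv}
|\chi|\le e,\quad \spr(x)\le2\Lambda e,\quad e\le nb\spr(x)+|\chi|.
\end{equation}
Let $\gamma=(U-D)/2$. Choose $c_0$ with $\Lambda c_0\le\gamma$, and also $\Lambda c_0\le\sigma/4$ if $\sigma>0$. Then $\|\dot x\|\le2U$.

(i) Let $\delta=\sup_I|\chi|+2\nu$. If $(Wx)_i\ge\delta$, then $u_i=-U$ by \eqref{eq:Wx}, so $\dot x_i\le-\gamma$. Similarly, $(Wx)_i\le-\delta$ implies $\dot x_i\ge\gamma$. Set $T_\delta=2\kappa\delta/\gamma$ and $X=\kappa\delta+4UT_\delta$.

Suppose $\spr(x(t))>X$ and $[t,t+T_\delta]\subseteq I$. Let $o$ minimize $x(t)$, and take $\psi=\psi^{\{o\}}$ from Lemma~\ref{lem:barrier}. Throughout $[t,t+T_\delta]$ we have $\max_i x_i-x_o>\kappa\delta$, so $o$ does not maximize $x-\delta\psi$. Every maximizer $i$ therefore satisfies $(Wx)_i\ge\delta(W\psi)_i\ge\delta$. It follows that the maximum of $x-\delta\psi$ falls by at least $\gamma T_\delta=2\kappa\delta$, and the maximum of $x$ by at least $\kappa\delta$. By symmetry, the minimum of $x$ rises by at least $\kappa\delta$. Thus $\spr(x)$ falls by at least $\gamma T_\delta$.

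In any case, $\spr(x)$ grows by at most $4UT_\delta$ in a time $T_\delta$. Induction over steps of length $T_\delta$ yields
\[
\spr(x(t))\le[\spr(x(t_0))-\gamma(t-t_0)]^++O(\delta).
\]
Together with \eqref{eq:equiv}, this proves (i).

(ii) Take $s=1$, the other case being symmetric. At a minimizer $i$ of $x$ we have $(Wx)_i\le0$. Hence $r_i-y_i\ge2\nu$ and $u_i=U$. So $\phi=\min_i x_i$ satisfies $\dot\phi\ge U-D-\sigma/4$. With $\zeta_j=x_j-\phi$,
\[
u_j=\dot\zeta_j+\dot\phi+\tfrac{d}{dt}\vartheta_j(q)-d_{\omega_j}\ge\dot\zeta_j+\sigma/2 .
\]
Finally, $0\le\zeta_j\le2\Lambda e$ by \eqref{eq:equiv}, and we may take $K\ge2\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pwm}]
Throughout, $h$ is sufficiently small. The bounds $\|z\|\le2R$ and $\|p\|\le U$ are invariant. Hence $\|\dot z\|\le\pi_0h^2/4$, $\|\dot q\|\le2h^2\le c_0$ and $|\chi|\le3R+h$. By Lemma~\ref{lem:loop}(i), $e\le4KR$ after a finite time $t_1$. For the nominal initial values, $e(0)\le\nu$ and $t_1=0$.

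\emph{Step 1: all DGs read the same sign.} Set $\mu=32K^2R/\sigma$ and $t_f=\mu\ln(16U/\sigma)$. Both are independent of $h$. Call $t\ge t_1+t_f$ \emph{regular} if $|\chi|\ge2\nu$ on $[t-t_f,t]$, and let $s$ be the sign of $\chi$ there. Insert Lemma~\ref{lem:loop}(ii) into the solution formula of \eqref{eq:filter} and integrate $\dot\zeta_j$ by parts. This gives
\[
sp_j(t)\ge\frac\sigma2-\Big(U+\frac\sigma2\Big)\exp(-t_f/\mu)-\frac{4K^2R}{\mu}\ge\frac\sigma4 .
\]
Thus $\sat(4p_j/\sigma)=s$ for all $j$ at every regular time.

\emph{Step 2: the states $z_i$ nearly agree.} On a rising ramp of $v$, Lemma~\ref{lem:flow} gives
\[
\dot\chi\ge\pi_0h^2-\|\dot z\|-\rho\ge\pi_0h^2/2 .
\]
On a falling ramp, $\dot\chi\le-\pi_0h^2/2$. On each ramp, the set where $|\chi|<2\nu$ is therefore an interval of length at most $8/\pi_0$. A full ramp lasts $2/h$. Consequently, in any subinterval of $[t_1,\infty)$ of length $2/h$, the irregular times have measure at most a constant $C_0$ independent of $h$.

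By \eqref{eq:z}, $z_i-z_j$ is the output of a first-order lag with time constant $\tau$. Its input vanishes at regular times and is bounded by $4R$. The response to this input is at most
\[
\frac{4RC_0}{\tau}\sum_{k\ge0}\exp\Big(-\frac{2k}{h\tau}\Big)\le4RC_0\Big(\frac1\tau+\frac h2\Big).
\]
Hence $\spr(z)\le C_1h$ after a finite time. For the nominal initial values this holds from $t=0$, since $\spr(z(0))\le2h^2$.

\emph{Step 3: they track $\Delta_P$.} As $\chi(z_1\one-\ell)=z_1-\Delta_P$, we now have
\begin{equation}\label{eq:chiz}
|\chi-(z_1-\Delta_P)|\le(C_1+1)h .
\end{equation}
Suppose $t\ge t_1+t_f$ and $s(z_1-\Delta_P)\ge(C_1+2)h$ for a sign $s$. Then $s\chi(t)\ge h$. Since $|\dot\chi|\le2h^2$, the time $t$ is regular with sign $s$. Using $\Delta_P\in[0,R]$, we obtain $\tau s\dot z_1=-sz_1-2R\le-R$. On the other hand, $|\dot\Delta_P|\le R/(2\tau)$. So $|z_1-\Delta_P|$ enters $[0,(C_1+2)h]$ in finite time and stays there. For the nominal initial values it is always there, because it is $O(h^2)$ on $[0,t_f]$.

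It follows that $\|r-\Delta_P\one\|=O(h)$ and, by \eqref{eq:chiz}, $|\chi|=O(h)$. Lemma~\ref{lem:loop}(i) then gives $e=O(h)$, from $t=0$ in the nominal case and after a finite time otherwise.
\end{proof}

\begin{remark}[Why the controller oscillates]\label{rem:static}
Let $\Pi$ have no links. Consider a time-invariant controller that satisfies (P1) and (P2) from every initial state and has an attack-free synchronous equilibrium for every constant load. We claim that
\[
\epsilon_P\ge R/(8N),\qquad N=\lceil\epsilon_\omega/D\rceil .
\]
We may assume $\epsilon_P\le R/4$. Among the equilibria for the loads $(R/4+kR/(2N))\one$, $0\le k\le N$, two have frequencies within $2D$ of each other. Give DG~1 its state, power and incoming messages from one of them, and give all other DGs theirs from the second. These powers are realized by $\theta=0$ and $\ell=y$, and a constant admissible attack equalizes the frequencies. The result is an equilibrium with $R/(2N)-2\epsilon_P\le|y_1-y_2|\le2\epsilon_P$, which proves the claim. At $\epsilon_\omega=4D$, such a controller must tolerate a sharing error of $R/32$, however small $\nu$ and $\rho$ are. The error in Theorem~\ref{thm:pwm} tends to zero with them.
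\end{remark}

\section{Attack Detection: Checking Messages Against the Power Flow}\label{sec:detection}
For $D<U\le2D$, Lemma~\ref{lem:loop}(ii) is unavailable. Part (i), however, still lets the DGs test whether a proposed reference is feasible. We use $\Sigma$ to propose references and the grid to verify them. Unlike \eqref{eq:pwm}, this scheme uses a common clock.

\begin{thm}[Detection and linear error bounds]\label{thm:slots}
Let $U>D$. There are $\rho_0,C>0$ such that the following hold for all $\nu>0$ and $\rho\le\rho_0$, with $\epsilon_\omega=U+D$ and $\epsilon_P=C\nu$.
\begin{itemize}
\item[(a)] There is a detecting controller that does not use $\Pi$.
\item[(b)] If $\Pi$ is strongly connected, there is a resilient controller.
\item[(c)] If $U>2D$, there is a resilient controller that uses neither $\Sigma$ nor $\Pi$.
\end{itemize}
The bounds in (P1) and (P2) hold from $t=0$, in case (a) until the first alarm.
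\end{thm}

We first describe the protocol. With $K$ from Lemma~\ref{lem:loop}, define
\begin{gather*}
Q=K(4K+5),\qquad E=Q+2,\\
H=3E/\pi_0,\qquad M=\lceil(E+6+H)/\pi_0\rceil .
\end{gather*}
Time is divided into slots of length $T_0\nu$, where $cT_0\ge7KM$. All DGs use \eqref{eq:loop}, with references that are constant on each slot. DG $i$ stores a number $z_i$, initially $\check y_i(0)$. Messages are passed in separate slots, during which $r=z$.

Given references $r_2,\dots,r_n$, a \emph{balancing round} has three parts.
\begin{itemize}
\item The leader tries $r_1=z_1+k\nu$ for $k=-M,\dots,M$, one slot each. DG $i$ \emph{approves} $k$ if $|\check y_i-r_i|\le4K\nu$ at the end of that slot.
\item The approvals are sent to the leader over $\Sigma$. The leader selects a $k$ reported as approved by all, and raises an alarm if there is none.
\item The selected reference is applied for one more slot. At its end, any DG with $|\check y_i-r_i|>Q\nu$ raises an alarm.
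\end{itemize}
The controller repeats the following \emph{frame}.
\begin{enumerate}
\item Run a balancing round with $r_i=z_i$ for $i\ge2$, and call the selected integer $k_1$. The leader sends $s_1=\sgn(k_1)$ over $\Sigma$. DG $j$ receives a bit $s_j$, taken as $1$ if no valid bit arrives.
\item For each $j\ge2$, run a balancing round with $r_j=z_j+s_jH\nu$ and $r_i=z_i$ for $i\ne1,j$. Call the selected integer $k_j$. The leader raises an alarm unless $s_1(k_1-k_j)>0$.
\item Each DG replaces $z_i$ by $z_i+s_i\nu$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:slots}]
(a) A frame has a fixed number $N$ of slots. Let $\rho_0=\min\{c_0,1/(NT_0)\}$, so that the load moves by at most $\nu$ in a frame. We prove by induction that, until the first alarm, every frame starts with
\begin{equation}\label{eq:inv}
\spr(z)\le2\nu,\qquad |z_1-\Delta_P|\le(E+4)\nu .
\end{equation}
This is true at $t=0$.

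\emph{Tracking.} Under \eqref{eq:inv}, all references in the frame satisfy $\|r-z_1\one\|\le M\nu$ and $\|r-\Delta_P\one\|\le2M\nu$. Hence $|\chi|\le2M\nu$, and $r$ jumps by at most $4M\nu$ between slots. If $e\le7KM\nu$ at the start of a slot, the transient term in Lemma~\ref{lem:loop}(i) has vanished at its end. Then $e\le3KM\nu$, and the next slot again starts with $e\le7KM\nu$. The first slot starts with $e\le2M\nu$. Therefore
\begin{equation}\label{eq:ebound}
e\le10K^2M\nu
\end{equation}
at all times, and $\|y-\Delta_P\one\|\le C\nu$.

Let $\ell^0$ be the load at the start of the frame, and put $\chi^0(r)=\chi(r-\ell^0)$. At the end of each slot, Lemma~\ref{lem:loop}(i) gives
\begin{equation}\label{eq:res}
|\chi^0(r)|-2\nu\le\|\check y-r\|\le K\big(|\chi^0(r)|+3\nu\big).
\end{equation}

\emph{Altered bits cause an alarm.} Whatever happens on $\Sigma$, a round without an alarm selects a reference with
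\begin{equation}\label{eq:sound}
|\chi^0(r)|\le E\nu ,
\end{equation}
by \eqref{eq:res}. The references selected in step~1 and in round $j$ of step~2 differ by $s_jH\nu\mathbf e_j+(k_j-k_1)\nu\mathbf e_1$. If $s_j(k_j-k_1)\ge0$, their values of $\chi^0$ differ by at least $\pi_0H\nu=3E\nu$, which contradicts \eqref{eq:sound}. Hence $s_j(k_1-k_j)>0$. The leader's test is thus passed exactly when $s_j=s_1$.

\emph{The invariant.} In a frame without an alarm all bits agree, so $\spr(z)$ is unchanged. If $z_1-\Delta_P>(E+2)\nu$ at the start, then $\chi^0(z)>E\nu$, and \eqref{eq:sound} forces $k_1<0$. Likewise, $z_1-\Delta_P<-(E+2)\nu$ forces $k_1>0$. In both cases the update reduces $|z_1-\Delta_P|$ by $\nu$, which offsets the load drift. In the remaining case, $|z_1-\Delta_P|$ ends at most at $(E+4)\nu$. This proves \eqref{eq:inv}.

\emph{No false alarms.} Suppose $\Sigma$ is intact. In every round, $|\chi^0|\le(E+6+H)\nu\le\pi_0M\nu$ at $k=0$. Each increment of $k$ raises $\chi^0$ by an amount in $[\pi_0\nu,\nu]$. So some $|k|\le M$ has $|\chi^0|\le\nu$, and by \eqref{eq:res} all DGs approve it. Conversely, any $k$ approved by all has $|\chi^0|\le(4K+2)\nu$. Its residual in the last slot is then at most $Q\nu$. Since also $s_j=s_1$ for all $j$, no alarm is raised.

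(b) Run the same protocol over $\Pi$. Its messages are always intact, so no alarm occurs.

(c) The protocol exchanges a fixed number of bits per frame, and we send each of them through the grid in a slot of its own. To send $s\in\{-1,1\}$, DG $i$ shifts its reference so that $r=z+sH\nu\mathbf e_i$. During this slot,
\[
s\chi\ge\pi_0H\nu-(E+7)\nu\ge2\nu .
\]
By Lemma~\ref{lem:loop}(ii) and \eqref{eq:ebound}, every DG $j$ has
\[
s\int_{\rm slot}u_j\,dt\ge\big(\sigma T_0/2-10K^3M\big)\nu .
\]
For large $T_0$ the right side is positive, so every DG decodes $s$ correctly. The proof of (a) applies with larger $N$ and $T_0$, and no alarm occurs.
\end{proof}

\begin{remark}
The order $\epsilon_P=O(\nu)$ is optimal for every $\Pi$. Let $\nu\le R$, and compare the load $\ell\equiv0$ with a load that moves from $0$ to $\nu\mathbf e_1$ under the attack $d_P=-\ell$. Measurements and phases coincide, while $y_1-y_2$ eventually differs by $\nu$. Hence $\epsilon_P\ge\nu/4$. In case (c), any fixed number of bits per frame sent on $\Sigma$ can also be repeated through the grid. Each receiver then identifies the links on which those bits were altered. This is a link-by-link test of the kind proposed in \cite{vaishnav}, without a secure network.
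\end{remark}

\section{Limits of Resilience and Detection}\label{sec:limits}
We now show that no controller improves on the preceding frequency tolerances.

\begin{thm}[Lower bounds]\label{thm:lower}
The following hold for all $\nu,\rho>0$.
\begin{itemize}
\item[(a)] If $\epsilon_\omega\le2D$, every resilient or detecting controller has $\epsilon_P\ge R/4$.
\item[(b)] If $\Pi$ is not strongly connected and $\epsilon_\omega<3D$, every resilient controller has $\epsilon_P\ge c_1(3D-\epsilon_\omega)$. Here $c_1>0$ depends only on the network, $R$ and $D$.
\item[(c)] Suppose $\Pi$ is not strongly connected, and either the flows are linear or some DG has no outgoing link in $\Pi$. If $\epsilon_\omega\le3D$, every resilient controller has $\epsilon_P\ge\pi_0R/2$.
\end{itemize}
\end{thm}

The proof uses indistinguishable executions, a method familiar from distributed computing \cite{flm}. Here the two executions must remain indistinguishable although the DGs are physically coupled. We first remove the possibility of large transient signals. Set $d_P=0$, and fix $\Sigma$ to be either always intact or always silent. An execution is then determined by $(\ell,d_\omega)$.

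\begin{lem}\label{lem:history}
Suppose all these executions satisfy (P1) and (P2). Then there is a history on some $[0,t_0]$, with $\ell(t_0)=0$, all of whose continuations satisfy the bounds in (P1) and (P2), as well as $\|u\|\le\epsilon_\omega-D$, on $[t_0,\infty)$.
\end{lem}
\begin{proof}
Suppose every finite history had a continuation that violates one of the two bounds later. Follow such a continuation past the violation and for at least one time unit, and repeat. The limit is an admissible execution with arbitrarily late violations, a contradiction. So some history has no such continuation. Its extensions inherit this property, and we extend it until the load is $0$.

Suppose that, in some continuation, $|u_i|>\epsilon_\omega-D$ on a subset of $[t,t+\tau_0]$ of positive measure, with $t\ge t_0$. On this interval, replace $d_{\omega_i}$ by $D\sgn(u_i)$. Because of the latency, $u_i$ is unchanged there. Then $|\omega_i-\omega^*|>\epsilon_\omega$ on that subset, which is impossible.
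\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Keep $\Sigma$ intact, so that Lemma~\ref{lem:history} applies to both kinds of controller. After $t_0$ we have $\|u\|\le D$, and the attack $d_\omega=-u$ freezes all phases. Raise $\ell_1$ from $0$ to $R$. Then $y_1-y_2$ changes by $R$, while $|y_1-y_2|\le2\epsilon_P$ throughout.

(b) Keep $\Sigma$ silent. There is a partition $\cV=\cS\cup\cT$ into nonempty sets such that no link of $\Pi$ goes from $\cS$ to $\cT$. Fix $k\in\cS$ and $\lambda\in(0,R]$. We construct two continuations of the history in Lemma~\ref{lem:history}, the second marked by primes. The first keeps $\ell=0$, and the second moves the load to $\ell'=\lambda\mathbf e_k$ along a straight line. In both, commands are bounded by $\epsilon_\omega-D\le2D$.

Let $J$ and $J'$ be the Jacobians of $F$ at $\theta$ and $\theta'$, and let $\bar J=(J+J')/2\in\cW$. Define
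\begin{gather*}
\eta_\cS=\tfrac14(u_\cS+u'_\cS),\quad \eta_\cT=u_\cT,\quad \xi_\cS=\tfrac12(u_\cS-u'_\cS),\\
\xi_\cT=-\bar J_{\cT\cT}^{-1}\Big(\bar J_{\cT\cS}\xi_\cS+\big((J-J')\eta\big)_\cT\Big).
\end{gather*}
Use the attacks
\begin{equation}\label{eq:mask}
\begin{gathered}
(d_\omega)_\cS=-u_\cS/2,\qquad (d'_\omega)_\cS=-u'_\cS/2,\\
(d_\omega)_\cT=-(d'_\omega)_\cT=D\sat\big(\xi_\cT/(2D)\big).
\end{gathered}
\end{equation}
On each successive interval of length $\tau_0$, the commands are already determined. There \eqref{eq:mask} gives a differential equation for $(\theta,\theta')$ that is measurable in time and Lipschitz in the state. Both continuations are therefore well defined and admissible.

By Lemma~\ref{lem:history}, both obey the bound in (P2), so $\|F(\theta)-F(\theta')\|\le2\epsilon_P+2\lambda$. Lemma~\ref{lem:flow} and Assumption~\ref{as:flow} give $\|J-J'\|\le C(\epsilon_P+\lambda)$. Since $-\bar J_{\cT\cT}^{-1}\bar J_{\cT\cS}$ is row stochastic,
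\[
\|\xi_\cT\|\le\epsilon_\omega-D+C_2(\epsilon_P+\lambda),
\]
with $C_2>0$ depending only on the network and $D$. The saturation in \eqref{eq:mask} is thus inactive if
\begin{equation}\label{eq:small}
C_2(\epsilon_P+\lambda)\le3D-\epsilon_\omega .
\end{equation}

Assume \eqref{eq:small}. We claim that $y_\cT=y'_\cT$ forever. Suppose the measurements and messages received in $\cT$ agree up to a time $t\ge t_0$. Then the commands and messages issued in $\cT$ agree up to $t+\tau_0$. No other messages reach $\cT$. On $[t,t+\tau_0]$ we have $\dot\theta=\eta+\xi/2$ and $\dot\theta'=\eta-\xi/2$, and therefore
\[
\tfrac{d}{dt}(y-y')_\cT=\big(\bar J\xi+(J-J')\eta\big)_\cT=0 .
\]
The claim follows by induction.

The claim and the bound in (P2) imply $|\Delta_P'-\Delta_P|\le2\epsilon_P$. Once the load has moved, Lemma~\ref{lem:flow} gives $\Delta_P'-\Delta_P\ge\pi_0\lambda$. Now choose $\lambda=\min\{R,(3D-\epsilon_\omega)/(2C_2)\}$. Either $\epsilon_P>\lambda$, or \eqref{eq:small} holds and $\epsilon_P\ge\pi_0\lambda/2$. This proves (b).

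(c) For linear flows, $J=J'$, so $\|\xi_\cT\|\le2D$ and the argument applies with $\lambda=R$. If DG $k$ has no outgoing link in $\Pi$, take $\cS=\{k\}$ and use $\xi_\cT=\xi_k\one$ in \eqref{eq:mask}. The saturation is inactive, and the same induction shows that $\theta-\theta'$ remains a multiple of $\one$. Again $y_\cT=y'_\cT$ with $\lambda=R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds in Theorem~\ref{thm:lower}(a) and (b) do not depend on $\nu$ or $\rho$, so the thresholds are at least the stated values. For the reverse inequalities, let $U\downarrow D$ in Theorem~\ref{thm:slots}(a) and (b), and let $U\downarrow2D$ in Theorem~\ref{thm:pwm} or Theorem~\ref{thm:slots}(c).
\end{proof}

\begin{remark}
If $\Pi$ is not strongly connected and the load is slow enough, the best sharing error is of order $\nu$ for each $\epsilon_\omega>3D$. For each $\epsilon_\omega<3D$ it stays bounded away from zero as $\nu,\rho\to0$. The attack in part (b) forges no message and only blocks $\Sigma$, so message authentication does not remove this obstruction.
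\end{remark}

\section{Case Study: Unequally Protected DGs}\label{sec:unequal}
The thresholds in Theorem~\ref{thm:main} do not depend on the electrical topology. This changes when some DGs are better protected than others. Replace the bound on $d_\omega$ by $|d_{\omega_i}|\le D_i$, where $D_i\ge0$ and $D=\max_iD_i>0$. Let the flows be linear, $F(\theta)=L\theta$ with $L\in\cW$.

For a nonempty proper subset $\cS$ with complement $\cT$, put $\mathcal H^\cS=-L_{\cT\cT}^{-1}L_{\cT\cS}$. The entry $\mathcal H^\cS_{ji}$ is the probability that the random walk generated by $-L$, started at $j$, first enters $\cS$ at $i$. Define
\[
\Gamma(\cS)=\min_{j\notin\cS}\Big(D_j+2\sum_{i\in\cS}\mathcal H^\cS_{ji}D_i\Big).
\]

\begin{thm}[Cut formula]\label{thm:cut}
Suppose the flows are linear, $\Pi$ has no links, and at least two DGs have $D_i=D$. Then
\[
\epsilon_{\rm res}=\max\Big\{2D,\ \max_{\emptyset\ne\cS\subsetneq\cV}\Gamma(\cS)\Big\}.
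\]
\end{thm}
\begin{proof}
Put $U_i=\epsilon_\omega-D_i$ and $\alpha_i=\epsilon_\omega-2D_i$. Constants may now depend on these numbers. Since $\mathcal H^\cS$ is row stochastic,
\begin{equation}\label{eq:cut}
\epsilon_\omega>\Gamma(\cS)\iff(\mathcal H^\cS\alpha_\cS)_j>D_j\ \text{for some }j\notin\cS .
\end{equation}

\emph{Necessity.} The proof of Lemma~\ref{lem:history} gives $|u_i|\le U_i$. If $\epsilon_\omega\le2D$, the attacker can freeze the phases of two DGs $i,j$ with $D_i=D_j=D$. The bound in (P2) keeps $\theta_i-\theta_j$ within $2\Lambda\epsilon_P$ of $\vartheta_i(-\ell)-\vartheta_j(-\ell)$. The latter is a nonzero linear function of $\ell$, so moving the load bounds $\epsilon_P$ away from zero.

If $2D<\epsilon_\omega\le\Gamma(\cS)$, repeat the proof of Theorem~\ref{thm:lower}(b) with $\lambda=R$. On $\cS$, use $d_{\omega_i}=-D_iu_i/U_i$ in both executions, so that $\xi_i=\dot\theta_i-\dot\theta'_i$ satisfies $|\xi_i|\le2\alpha_i$. On $\cT$, use the attacks $\pm\xi_\cT/2$ with $\xi_\cT=\mathcal H^\cS\xi_\cS$. They are admissible by \eqref{eq:cut}, and $(L\xi)_\cT=0$. As before, $\epsilon_P\ge\pi_0R/2$.

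\emph{Sufficiency.} Let $\epsilon_\omega$ exceed the stated maximum, and use the limit $U_i$ in \eqref{eq:loop}. All $\alpha_i$ are positive, so Lemma~\ref{lem:loop}(i) holds by the same proof with $\gamma=\min_i\alpha_i/2$. Thus the protocol of Section~\ref{sec:detection} applies, and it remains to send its bits through the grid. It suffices to show that a proper nonempty set $\cS$ of DGs that know a bit $s$ can convey it to one predetermined further DG in time $O(\nu)$.

Let $\mathcal A=I-\operatorname{diag}(L_{kk})^{-1}L$ be the matrix that averages over neighbors. By Brouwer's theorem, there is $g\in\prod_k[0,\alpha_k]$ with
\[
g_k=\alpha_k\ \ (k\in\cS),\qquad g_k=\min\{\alpha_k,(\mathcal Ag)_k\}\ \ (k\notin\cS).
\]
We claim that some $j\notin\cS$ has $(\mathcal Ag)_j>D_j$. Let $\cS'=\{k:g_k=\alpha_k\}$, which contains $\cS$. If $\cS'\ne\cV$, then $\mathcal Ag=g=\mathcal H^{\cS'}\alpha_{\cS'}$ outside $\cS'$, and \eqref{eq:cut} for $\cS'$ provides $j$. If $\cS'=\cV$, take any $j\notin\cS$ and apply \eqref{eq:cut} to $\cV\setminus\{j\}$.

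For a time $T_1\nu$, let the DGs in $\cS$ apply $u_k=sU_k$, while the others use \eqref{eq:loop} with $r_k=z_k$. Take $s=1$, the other case being symmetric. Count time from the start of this interval, and put $x=\theta-\theta(0)$. Since $y-z=Lx+O(\nu)$, there is $\delta=O(\nu)$, independent of $T_1$, such that $(Lx)_k\le-\delta$ implies $u_k=U_k$.

Consider a minimizer $k$ of $x-tg+\delta\psi^\cS$. If $k\notin\cS$, then $(Lx)_k\le t(Lg)_k-\delta\le-\delta$, because $g_k\le(\mathcal Ag)_k$. So in every case $u_k=U_k$ and $\dot x_k\ge\alpha_k\ge g_k$. The minimum is therefore nondecreasing, which gives $x\ge tg-\kappa\delta\one$. DG $j$ can compute
\begin{align*}
\int_0^t u_j-\frac{\check y_j(t)-\check y_j(0)}{L_{jj}}
&=(\mathcal Ax)_j-\int_0^t d_{\omega_j}+O(\nu)\\
&\ge\big((\mathcal Ag)_j-D_j\big)t-O(\nu).
\end{align*}
For a large constant $T_1$, the sign of this quantity at $t=T_1\nu$ is $s$.

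During the transmission, $y$ moves by $O(T_1\nu)$. By Lemma~\ref{lem:loop}(i), a recovery interval of length $O(T_1\nu)$ with $r=z$ restores $e\le3KM\nu$. After $n-1$ transmissions, every DG knows the bit. A frame still has length $O(\nu)$, so the proof of Theorem~\ref{thm:slots} gives $\epsilon_P=O(\nu)$ for sufficiently small $\rho$.
\end{proof}

As an example, take a complete network with identical line weights. Let $k\ge2$ DGs have $D_i=D$, and let the others have $D_i=0$. If a protected DG lies outside $\cS$, then $\Gamma(\cS)\le2D$. Each row of $\mathcal H^\cS$ is uniform, so among the remaining cuts $\Gamma$ is largest when a single DG lies outside $\cS$. Hence
\[
\epsilon_{\rm res}=D\max\Big\{2,\ 1+\frac{2(k-1)}{n-1}\Big\}.
\]
Protecting about half of the DGs already gives the value $2D$, with no secure link. By contrast, in any network covered by Theorem~\ref{thm:cut}, if some DG and all its neighbors have $D_i=D$, the threshold remains $3D$.

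\section{Conclusion}\label{sec:conclusion}
For the constant-voltage phase model with monotone flows, slow loads and small power measurement errors, we determined the frequency tolerance needed for accurate power sharing under attack. Resilience has threshold $2D$ with a strongly connected auxiliary layer and $3D$ with any other, including none. Detection has threshold $2D$ in all cases. For linear flows without secure links, the effect of unequal protection is captured by a cut formula, provided the largest attack bound occurs at least twice.

These results concern accuracy. The constants in the sharing bounds and the admissible load rates were not optimized, and they may deteriorate rapidly with the network size. A secure layer may therefore still be valuable for speed. Quantifying that advantage, allowing voltage modulation, and extending the cut formula to an arbitrary auxiliary layer remain open.

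\end{document}
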